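# A proof without asymptotic expansions of the boundary condition at infinity for strictly optimal controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** D. V. Khlopin proved that a strictly optimal control in an infinite-horizon problem with free right endpoint has a Pontryagin multiplier that is a limit of finite-horizon multipliers, each with adjoint variable vanishing at its own horizon. We give a short proof under the same hypotheses: the data are measurable in time, the data and their state derivatives are locally Lipschitz in the state and locally integrally bounded, and the dynamics grow sublinearly. The finite-horizon maximum principle is not assumed. One differentiation of a Krotov function gives an inequality with no remainder term, and the maximum condition follows from the sign of its integrand. No variational equation, Lebesgue points or separation argument is needed. Beyond elementary analysis and the basic theory of differential equations, we use only measurable selection.

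*Keywords:* infinite horizon, strictly optimal control, maximum principle, boundary condition at infinity, Krotov function.

*MSC:* 49K15.

## § 1. Definitions and assumptions

Let $\mathbb T=[0,\infty)$, and let $\mathbb X$ and $\mathbb U$ be finite-dimensional Euclidean spaces. We identify $\mathbb X$ with its dual and write scalar products by juxtaposition. The payoff

$$J[u](T)=\int_0^T g(t,x(t),u(t))\,dt \tag{1.1}$$

is to be maximized as $T\to\infty$, subject to

$$\dot x=f(t,x,u),\qquad x(0)=x_*,\qquad u\in U(t)\subset\mathbb U. \tag{1.2}$$

The admissible controls are the locally bounded Borel selectors of $U$. They form the set $\mathfrak U$.

We work throughout under the hypotheses of [9], whose terminology is spelled out in [10, § 1].

**(A1)** The map $U$ has a Borel graph and compact values, and is locally integrally bounded.

**(A2)** The maps $f,g,f_x,g_x$ are measurable in $t$ and, for almost every $t$, continuous in $(x,u)$. On each compact subset of $\mathbb X\times\mathbb U$, their norms and their Lipschitz constants in $x$ are bounded by a locally integrable function of $t$.

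**(A3)** There is a continuous function $M$ such that $\|f(t,x,u)\|\le M(t)(1+\|x\|)$ whenever $u\in U(t)$.

Every admissible control then has a unique trajectory on $\mathbb T$, and

$$1+\|x(t)\|\le(1+\|x_*\|)\exp\int_0^tM(s)\,ds. \tag{1.3}$$

After setting $f=g=0$ on a suitable null set of times, we may assume that $f$ and $g$ are jointly Borel and are continuous in $(x,u)$ for every $t$.

Let $\tau=(\tau_n)$ be a sequence of positive times increasing to infinity. A control $u^0\in\mathfrak U$ is *$\tau$-strictly optimal* if

$$J[u](\tau_n)\le J[u^0](\tau_n)\qquad\text{for all }u\in\mathfrak U,\ n\in\mathbb N. \tag{1.4}$$

Related optimality criteria are discussed in [3]. We fix such a control and denote its trajectory by $x^0$.

We shall use the Jankov–von Neumann theorem in the following form. It is [8, Theorems 18.1 and 21.10], combined with the fact that a Lebesgue measurable map is Borel outside a null set.

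**Measurable selection.** *For every Borel set $G\subset\mathbb R\times\mathbb U$ there are a Borel set $E\subset\mathbb R$ and a Borel map $v:E\to\mathbb U$ such that the graph of $v$ lies in $G$, and the projection of $G$ onto $\mathbb R$ differs from $E$ by a null set.*

## § 2. The maximum principle and its boundary condition

Put $\mathcal H(x,t,u,\lambda,\psi)=\psi f(t,x,u)+\lambda g(t,x,u)$. For a number $\lambda\ge0$ and a locally absolutely continuous function $\psi:\mathbb T\to\mathbb X$, the relations of the maximum principle are

$$\dot\psi(t)=-\mathcal H_x\big(x^0(t),t,u^0(t),\lambda,\psi(t)\big), \tag{2.1}$$

$$\sup_{p\in U(t)}\mathcal H\big(x^0(t),t,p,\lambda,\psi(t)\big)=\mathcal H\big(x^0(t),t,u^0(t),\lambda,\psi(t)\big), \tag{2.2}$$

$$\lambda=1,\qquad\text{or}\qquad\lambda=0\ \text{ and }\ \|\psi(0)\|=1. \tag{2.3}$$

Here (2.1) and (2.2) are required for almost every $t$.

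Halkin [6] obtained these relations on the half-line by a compactness argument, with no condition at infinity. Seierstad [18] singled out the adjoint variables that are limits of those of truncated problems. Following Khlopin [9], call a nonzero solution $(\lambda^0,\psi^0)$ of (2.1), (2.2) on $\mathbb T$ *strictly $\tau$-vanishing* if it has the following property. For some subsequence $\tau'\subset\tau$, it is the locally uniform limit of pairs $(\lambda^n,\psi^n)$, with $\lambda^n\in[0,1]$, that satisfy (2.1), (2.2) on $[0,\tau'_n]$ and

$$\psi^n(\tau'_n)=0. \tag{2.4}$$

The main theorem of [9] says that such a solution exists. Boundary conditions for weaker optimality criteria are obtained in [2, 10, 11].

The proof in [9] quotes the finite-horizon maximum principle [4, 15] and then applies Halkin's argument. The difficulty lies in the quoted result. Indeed, the theorem contains the finite-horizon principle with free endpoint, as one sees by taking $f=g=0$ after the horizon. We therefore prove that part too.

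The usual short proofs of the free-endpoint principle alter the control during a time $\varepsilon$ and expand the payoff to first order in $\varepsilon$. The simple needle variation ([7], and [19, § 1.2] for a recent account) uses differentiability of trajectories in their initial data and the variational equation. Rozonoer's increment method ([17], [13, § 6.3]) estimates the perturbed trajectory on the whole interval and shows that a remainder is $o(\varepsilon)$. For measurable data, both use Lebesgue points. The exact increment formulas of [14] have no remainder, but involve the gradient of the payoff transported by the flow.

The proof below needs none of these steps. It uses a linear-quadratic function with an exponential weight, taken from the numerical improvement method of Konnov and Krotov [12] (see the account in [16, § II.B]). Inequality (2.5) is a version of their improvement estimate with integrable Lipschitz constants. Dykhta [5] has also used solutions of Hamilton–Jacobi inequalities to derive necessary conditions, in feedback form. Our point is that (2.5) gives the maximum condition for measurable data by continuity alone. The final passage to the limit is that of [6, 9].

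**Theorem 1** (Khlopin [9, Theorem 1]). *Assume* (A1)–(A3), *and let $u^0$ be $\tau$-strictly optimal. Then there is a strictly $\tau$-vanishing solution $(\lambda^0,\psi^0)$ of* (2.1)–(2.3). *The approximating pairs can be chosen so that $\lambda^n=1$ for all $n$ if $\lambda^0=1$, and $\|\psi^n(0)\|=1$ for all $n$ if $\lambda^0=0$.*

**Proof.** For $T>0$, let $\psi_T$ be the solution on $\mathbb T$ of the linear equation (2.1) with $\lambda=1$ and $\psi_T(T)=0$. In Steps 1 and 2 we fix a term $T$ of $\tau$, write $\psi=\psi_T$, and show that $(1,\psi)$ satisfies (2.2) on $[0,T]$.

*Step 1. An inequality for all controls.* By (1.3) and (A3), on $[0,T]$ all trajectories stay in one closed ball $D$ and have speed at most a constant $L$. Suppressing $t$ in the notation, put

$$F(y)=f(t,y,u^0(t)),\qquad h(y)=\mathcal H(y,t,u^0(t),1,\psi(t)).$$

Since $u^0$ and $\psi$ are bounded on $[0,T]$, (A2) gives an integrable function $k\ge0$ such that $F$ and the gradient $h'$ are $k(t)$-Lipschitz on $D$ for almost every $t\in[0,T]$. Set

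$$c(t)=\exp\Big(3\int_t^Tk(s)\,ds\Big),\qquad\text{so that}\quad c\ge1,\quad \dot c=-3kc.$$

For $t\in[0,T]$, $\zeta\in\mathbb X$ and $p\in\mathbb U$, define

$$\Delta(t,\zeta,p)=\mathcal H(x^0+\zeta,t,p,1,\psi-c\zeta)-\mathcal H(x^0+\zeta,t,u^0,1,\psi-c\zeta),$$

where $x^0,u^0,\psi,c$ are evaluated at $t$.

Let $u\in\mathfrak U$ have trajectory $x$, and put $z=x-x^0$. The function

$$\Phi=J[u]-J[u^0]+\psi z-\tfrac12c\|z\|^2$$

is absolutely continuous on $[0,T]$. Since $\dot\psi=-h'(x^0)$, we have almost everywhere

$$
\begin{aligned}
\dot\Phi&=g(t,x,u)-g(t,x^0,u^0)+(\psi-cz)\big(f(t,x,u)-F(x^0)\big)-h'(x^0)z+\tfrac32kc\|z\|^2\\
&=\Delta(t,z,u)+\big[h(x)-h(x^0)-h'(x^0)z\big]-cz\big(F(x)-F(x^0)\big)+\tfrac32kc\|z\|^2\\
&\ge\Delta(t,z,u)+\big(-\tfrac12-c+\tfrac32c\big)k\|z\|^2\ \ge\ \Delta(t,z,u).
\end{aligned}
$$

Integrating, and using $\Phi(0)=0$, $\psi(T)=0$ and (1.4), we obtain

$$\int_0^T\Delta(t,z(t),u(t))\,dt\ \le\ J[u](T)-J[u^0](T)\ \le\ 0. \tag{2.5}$$

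*Step 2. The maximum condition.* For rationals $0\le a<b$ and $R\in\mathbb N$, let $G$ be the set of pairs $(t,p)$ such that

$$t\in[a,b]\cap[0,T],\qquad p\in U(t),\qquad\|p\|\le R,\qquad\min_{\|\zeta\|\le2L(b-a)}\Delta(t,\zeta,p)>0.$$

The function $\Delta$ is Borel and is continuous in $\zeta$. The minimum is thus an infimum over a countable set, so $G$ is Borel. Take $E$ and $v$ from the selection theorem, and let $u=v$ on $E$ and $u=u^0$ elsewhere. This control is admissible.

The controls $u$ and $u^0$ agree before time $a$, so $z$ vanishes up to that time. The speed bound then gives $\|z(t)\|\le2L(b-a)$ for $t\in E$. Hence the integrand in (2.5) is positive on $E$. Outside $E$ it is zero, whatever the value of $z(t)$, because $u=u^0$ there. It follows that $E$ is null, and so is the projection of $G$.

Now suppose that (2.2) fails for $(1,\psi)$ at some $t\in[0,T]$. Then $\Delta(t,0,p)>0$ for some $p\in U(t)$. By continuity in $\zeta$, the pair $(t,p)$ belongs to $G$ when $[a,b]\ni t$ is short enough and $R\ge\|p\|$. There are only countably many sets $G$, so such times $t$ form a null set.

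*Step 3. The limit.* Choose a subsequence $\tau'\subset\tau$ for which the vectors $\xi_n=\psi_{\tau'_n}(0)$ behave in one of two ways:

- the $\xi_n$ converge, in which case we put $\lambda^n=1$;
- $1\le\|\xi_n\|\to\infty$ and the $\xi_n/\|\xi_n\|$ converge, in which case we put $\lambda^n=1/\|\xi_n\|$.

Let $\psi^n=\lambda^n\psi_{\tau'_n}$. By Step 2 and positive homogeneity, $(\lambda^n,\psi^n)$ satisfies (2.1) on $\mathbb T$, (2.2) on $[0,\tau'_n]$, and (2.4).

A solution of (2.1) is a linear function of $(\lambda,\psi(0))$, with coefficients continuous in $t$. The pairs $(\lambda^n,\psi^n)$ therefore converge locally uniformly to a solution $(\lambda^0,\psi^0)$ of (2.1). In the first case $\lambda^n=\lambda^0=1$. In the second, $\lambda^0=0$ and $\|\psi^n(0)\|=\|\psi^0(0)\|=1$.

Finally, for every $t$ outside a countable union of null sets, every $p\in U(t)$ and all large $n$,

$$\mathcal H\big(x^0(t),t,p,\lambda^n,\psi^n(t)\big)\le\mathcal H\big(x^0(t),t,u^0(t),\lambda^n,\psi^n(t)\big).$$

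Letting $n\to\infty$ gives (2.2) for $(\lambda^0,\psi^0)$. $\square$

**Remark 1.** As printed, the theorem in [9] also lists the normalization (2.3) among the relations for the approximating pairs. When $\lambda^0=1$, this is part of Theorem 1. When $\lambda^0=0$, it is a misprint, since it cannot hold (see § 4). For that case the definition in [9] does not require it, and the proof there gives $\|\psi^n(0)\|=1$, as ours does.

**Remark 2.** Measurable selection is needed only because $U$ depends on $t$. If $U$ is constant, let $p$ range over a countable dense subset of $U$, and take $v\equiv p$ and $E=\{t:(t,p)\in G\}$ in Step 2. Of (A1), the proof uses only that the graph is Borel. It does use the Lipschitz continuity of $f_x$ and $g_x$ in $x$, which [9] assumes but which the classical finite-horizon proofs can do without.

The restriction on the horizons in [9, Corollary 1] is stated there for all but finitely many $n$. Step 2 gives it for every $n$.

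**Corollary 1.** *Under the hypotheses of Theorem 1, for every $n\in\mathbb N$,*

$$\operatorname*{ess\,lim}_{t\to\tau_n-0}\ \sup_{p\in U(t)}\big[g(t,x^0(t),p)-g(t,x^0(t),u^0(t))\big]=0.$$

**Proof.** Apply Step 2 with $T=\tau_n$. For almost every $t<T$, the supremum lies between $0$ and $2L\|\psi_T(t)\|$, and $\psi_T(t)\to0$ as $t\to T$. $\square$

## § 3. A formula for the adjoint variable

The vectors $\xi_n$ can be computed from the optimal process. Define a matrix function $A$ and a row vector function $I$ by

$$\dot A=f_x(t,x^0(t),u^0(t))A,\quad A(0)=\mathrm{Id},\qquad I(T)=\int_0^Tg_x(t,x^0(t),u^0(t))A(t)\,dt.$$

Equation (2.1) says that $\psi A+\lambda I$ is constant. Thus

$$\psi(t)=\big(\psi(0)-\lambda I(t)\big)A^{-1}(t), \tag{3.1}$$

and in particular $\psi_T(0)=I(T)$.

**Proposition 1.** *Under the hypotheses of Theorem 1, a solution $(\lambda^0,\psi^0)$ of* (2.1) *and* (2.3) *is strictly $\tau$-vanishing if and only if, along some subsequence $\tau'\subset\tau$, either*

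$$\lambda^0=1,\qquad I(\tau'_n)\to\psi^0(0),$$

*or*

$$\lambda^0=0,\qquad\|I(\tau'_n)\|\to\infty,\qquad\frac{I(\tau'_n)}{\|I(\tau'_n)\|}\to\psi^0(0).$$

**Proof.** Sufficiency is Step 3 with $\xi_n=I(\tau'_n)$. For necessity, (2.4) and (3.1) give $\lambda^nI(\tau'_n)=\psi^n(0)\to\psi^0(0)$. If $\lambda^n\to1$, this is the first alternative. If $\lambda^n\to0$, then $\lambda^n\|I(\tau'_n)\|\to1$, and the second follows. $\square$

The necessity part and its argument come from [9, Proposition 1]. When $I(T)$ has a finite limit as $T\to\infty$, only the first alternative occurs. Formula (3.1) then becomes

$$\psi^0(t)=\int_t^\infty g_x(s,x^0(s),u^0(s))A(s)\,ds\;A^{-1}(t),$$

the expression studied by Aseev and Kryazhimskii [1].

## § 4. Example

The following problem is the undiscounted case of [2, Example 4.2]:

$$J[u](T)=\int_0^Tx\,dt,\qquad\dot x=u,\qquad x(0)=0,\qquad u\in[0,1].$$

The control $u^0\equiv1$ is optimal for every horizon, and $\psi_T(t)=T-t$. In Step 1 we may take $k=0$ and $c=1$. The left side of (2.5) is then

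$$\int_0^T(T-t-z)\dot z\,dt=J[u](T)-J[u^0](T)-\tfrac12z(T)^2.$$

For $\tau_n=n$, Step 3 gives

$$(\lambda^n,\psi^n(t))=\Big(\frac1n,\ 1-\frac tn\Big)\longrightarrow(0,1).$$

No multiplier with $\lambda^0=1$ exists. Indeed, (2.1) would give $\psi^0(t)=\psi^0(0)-t$, while (2.2) requires $\psi^0\ge0$ on $\mathbb T$.

This also justifies Remark 1. By (3.1), a pair with $\lambda^n=0$ that satisfies (2.1) and (2.4) has $\psi^n(0)=0$. Imposing (2.3) on the approximating pairs would therefore force $\lambda^n=1$ for all $n$, and hence $\lambda^0=1$, which is impossible here.
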